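# On the Limits of Well-Behaved Corrections to Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain ratio divides information gain by a function of the relative interval sizes, and yet its best binary split of a numerical attribute lies on a *boundary point*. This paper finds all such denominators $D$ that share the property, over samples in which attribute values may repeat. With three or more classes they are exactly the lower envelopes of the functions $a\ln\frac1p+b\ln\frac1{1-p}$, $a,b\ge0$, where $p$ is the relative size of the left interval. With two classes a monotonicity condition is necessary and sufficient. Consequently, even splits can be favored by a logarithmic factor, but by no more. For multisplits of bounded arity, the same conditions on the increments of $D$ characterize when all the ratios $IG/(c+D)$, $c\ge0$, are well-behaved. For a fixed arity $k\ge3$ we prove that only constant denominators are well-behaved. At such an arity, restricting gain ratio to boundary points loses a factor $\Theta(n/\log n)$ in the worst case on $n$ examples.

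## 1 Introduction

A decision tree learner handles a numerical attribute by sorting the examples and cutting the sorted sequence into intervals. An evaluation function decides where the cuts go. It is called *well-behaved* if an optimal partition can always be found without cutting inside a run of examples of one class. The search can then be confined to the remaining cut points, the boundary points. Fayyad and Irani [8] proved that information gain, $IG$, has this property in binary splitting. Their proof rests on convexity; see also Breiman [1].

Information gain is often corrected before it is used. Quinlan's gain ratio [11] divides it by the entropy $\kappa$ of the interval sizes. The normalized distance of López de Mántaras [10] ranks partitions as $IG/(H(S)+\kappa)$ does, where $H(S)$ is the class entropy of the sample. Leroux, Boussard, and Dès [9] divide by $1+\kappa$ in order to weaken the preference of gain ratio for uneven splits. Such corrections may destroy convexity.

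Elomaa and Rousu [4] showed that gain ratio is nevertheless well-behaved in binary splitting, and Codrington and Brodley [2] proved the boundary point property for gain ratio and certain other rational splitting rules. Later, gain ratio and normalized distance were shown to be well-behaved when only an upper bound on the arity is given [5]. The candidate cuts were also reduced further, to *segment borders* [6, 7]. These results give sufficient conditions, and the denominators in the ratios above are all concave.

On the negative side, [4] gives a sample whose best three-way split has gain ratio 0.411, whereas boundary points achieve only 0.358. That paper suggests that favoring even partitions might be preferable to the bias of gain ratio. It closes by asking which non-convex or non-cumulative functions are optimized on boundary points at every arity.

This paper determines how far these results can be extended for denominators that depend only on the relative interval sizes. We assume no concavity, continuity, or symmetry. The key fact is that, along a run of one class, information gain is convex in the *code lengths* of the two intervals, and that this is asymptotically tight when the other classes are rare. From it we derive necessary and sufficient conditions for binary splits (Theorem 1) and, for the family of ratios $IG/(c+D)$, for bounded arity (Theorem 2). We then apply them to the Rényi entropies (Theorem 3), and exhibit a well-behaved ratio for which segment borders do not suffice (Theorem 4). Finally, we bound from below the loss of every non-constant denominator at a fixed arity of three or more (Theorems 5 and 6).

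## 2 Boundary points and size-dependent corrections

A sample $S$ is a sequence of $n$ examples sorted by the value of a numerical attribute. Examples of equal value form a *bin*, and the border between two adjacent bins is a *cut point*. A cut point is a *boundary point* unless all examples of the two bins have the same class. The boundary points divide $S$ into *blocks*. A block of several bins is therefore *pure*, i.e., it contains one class only.

The *share* of a subset is its size divided by that of the sample. We identify a cut point with the share of the examples to its left. Samples will be specified by giving a rational share for each class in each bin; clearing denominators turns such a table into an actual sample.

A partition into $k$ nonempty intervals $S_1,\dots,S_k$ has *arity* $k$ and *size vector* $\sigma=(s_1,\dots,s_k)$, where $s_i=|S_i|/n$. With $H$ denoting class entropy,

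$$ACE=\sum_i s_iH(S_i),\qquad IG=H(S)-ACE,\qquad \kappa=-\sum_i s_i\ln s_i .$$

All logarithms are natural. Adding a cut inside an interval $U$ of share $s$ increases $IG$ by $s$ times the information gain of the resulting binary split of $U$. In particular, $IG$ never decreases under refinement.

**Definition 1** A *denominator* is a function $D$ on size vectors that is zero on the trivial vector $(1)$ and positive on all others. Every ratio $IG/(c+D)$, $c\ge0$, is given the value zero on the trivial partition.

**Definition 2** Fix $m\ge2$ and consider all samples with at most $m$ classes. An evaluation function, to be maximized, is *well-behaved*

- *in binary splitting* if its maximum over partitions of arity at most 2 is always attained by a partition whose cuts are all boundary points;
- *for bounded arity* if the same holds for partitions of arity at most $k$, for every $k$;
- *at arity $k$* if the same holds for partitions of arity exactly $k$, whenever the sample has at least $k-1$ boundary points.

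The first notion is that of [4] and the second that of [5]. The third is the one violated by the three-way example in [4].

## 3 Information gain is convex in the code lengths

For $0<p<1$ write

$$q=1-p,\qquad X=-\ln p,\qquad Y=-\ln q,\qquad h=pX+qY .$$

Thus $X$ and $Y$ are the code lengths of the two sides of a binary split, and $h=h(p)$ is the binary entropy. As $p$ increases, $t=X/Y$ decreases strictly from $\infty$ to $0$.

**Definition 3** A function $f$ on a subset of $(0,1)$ is *code-convex* (*code-concave*) if $f/Y$, regarded as a function $\hat f$ of $t$, is convex (concave). Among the nonnegative functions on the rationals of $(0,1)$,

- $\mathcal C_2$ consists of those for which $f/Y$ is nonincreasing and $f/X$ is nondecreasing in $p$;
- $\mathcal C_m$, for every $m\ge3$, consists of the code-concave ones.

A nonnegative concave function on a dense subset of $(0,\infty)$ is the infimum of its supporting lines $at+b$, and these have $a,b\ge0$. Hence $\mathcal C_3$ consists exactly of the functions

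$$f=\inf_{(a,b)\in K}\,(aX+bY),\qquad \emptyset\ne K\subseteq[0,\infty)^2. \tag{1}$$

It follows that $\mathcal C_3\subseteq\mathcal C_2$, and that both classes are invariant under exchanging $p$ and $q$. The class $\mathcal C_3$ is closed under sums, nonnegative multiples, infima, and pointwise limits.

**Lemma 1** *A twice differentiable function $f$ on an open subinterval of $(0,1)$ is code-convex if and only if*

$$L[f]:=pqh\,f''-(p^2X-q^2Y)\,f'-f\ \ge\ 0,$$

*and code-concave if and only if $L[f]\le0$.*

**Proof** We have $dt/dp=-h/(pqY^2)$, and therefore $d\hat f/dt=p(f-qYf')/h$. The derivative of the last expression with respect to $p$ is $-YL[f]/h^2$. Hence $d^2\hat f/dt^2=pqY^3L[f]/h^3$. □

Since $qY\le p$, we have $L[p]=q^2Y-p^2X-p<0$. So $p$, and by symmetry $q$, belong to $\mathcal C_3$. A nonnegative concave function on $(0,1)$ is an infimum of functions $ap+bq$ with $a,b\ge0$. Thus **every nonnegative concave function belongs to $\mathcal C_3$**. The class is strictly larger, since it also contains the strictly convex function $X+Y$.

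Let us now move a cut $p$ through a pure block, say of class 1. Let $o_1$ and $o_2$ be the shares of the examples of other classes to the left and to the right of the block. The frequencies of class 1 on the two sides of the cut are

$$u=1-o_1/p,\qquad v=1-o_2/q,$$

and its total share $M=pu+qv$ is constant. Information gain is the mutual information of side and class, so it equals $h(p)$ minus the conditional entropy of the side given the class. Class 1 contributes $Mh(pu/M)$ to this conditional entropy. The other classes contribute a constant $\mu\ge0$, which is zero if none of them occurs on both sides. The gain is therefore

$$I(p)=o_1X+o_2Y+J-\mu,\qquad J=pu\ln u+qv\ln v-M\ln M. \tag{2}$$

The formula describes the mutual information of a table with real entries for every $p\in[o_1,1-o_2]\cap(0,1)$. On this range $0\le I\le h$.

**Lemma 2** *The function $I$ is code-convex. Moreover, with $e(x)=x-1-\ln x$,*

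$$0\le J\le pq\;e(\min\{u,v\}). \tag{3}$$

**Proof** By continuity we may assume $u,v>0$, and by symmetry in (3) that $u\le v$. If $u=v$, then $J=0$. Otherwise let $\varphi(x)=x\ln x$. In terms of divided differences,

$$J=pq\,(v-u)^2\,\varphi[u,M,v].$$

By the Hermite–Genocchi formula, a second divided difference is an average of $\varphi''/2=1/(2x)$. It is thus positive and decreasing in each argument. Since $M\ge u$ and $v\le 1$,

$$0\le J\le pq\,(v-u)^2\varphi[u,u,v]=pq\int_u^v\frac{v-x}{x}\,dx\le pq\int_u^1\frac{1-x}{x}\,dx=pq\,e(u).$$

This proves (3).

Differentiating $I=h(p)-Mh(pu/M)-\mu$, where $pu=p-o_1$, gives

$$I'=\ln\frac uv,\qquad I''=\frac{1/u-1}{p}+\frac{1/v-1}{q}.$$

We substitute these into $L$, using $o_1=p(1-u)$, $o_2=q(1-v)$, and $h=pX+qY$. The coefficient of $pX$ is

$$q\Big(\frac1u-1\Big)+p\Big(\frac1v-1\Big)-p\ln\frac uv-(1-u)=e(u)+q\,e(1/u)+p\,e(1/v).$$

The coefficient of $qY$ is, symmetrically, $e(v)+q\,e(1/u)+p\,e(1/v)$. Hence

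$$L[I]=pX\,e(u)+qY\,e(v)+h\,\big(q\,e(1/u)+p\,e(1/v)\big)-J+\mu .$$

The function $e$ is nonnegative, $X\ge q$, and $Y\ge p$. By (3), the first two terms together are at least $J$. So $L[I]\ge0$, and Lemma 1 applies. □

## 4 The well-behaved denominators of binary splits

The first of the following two lemmas moves a cut to a boundary point. The second constructs samples in which no such move is possible. In both, $I(p)$ denotes the information gain of the binary split at $p$.

**Lemma 3** *Consider a sample with at most $m$ classes. Let $f\in\mathcal C_m$, $\lambda>0$, and $\Phi=I-\lambda f$. If $\Phi(p_0)>0$ at a non-boundary cut point $p_0$, then $\Phi(p)\ge\Phi(p_0)$ at some boundary point $p$.*

**Proof** Let $[p_1,p_2]$ be the block containing $p_0$. Its left end is a boundary point unless $p_1=0$, and its right end is one unless $p_2=1$. On the block, $I$ is given by (2).

Suppose $m\ge3$. Positive constants are code-concave, so $\Psi=\Phi-\Phi(p_0)$ is code-convex on the rationals of $[p_1,p_2]\cap(0,1)$. As $\Psi(p_0)=0$, it cannot take negative values on both sides of $p_0$. Say it is nonnegative on the left; the other case is symmetric. Then $p_1>0$, for otherwise $\Psi(p)\le h(p)-\Phi(p_0)$ would be negative for small $p$. So $p_1$ is the required boundary point.

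Suppose $m=2$. Since $I(p_0)>0$, the sample is not pure. Put $r=o_1/(o_1+o_2)$, which lies in $[o_1,1-o_2]$. If $0<r<1$, then at $p=r$ the two sides have the same class distribution, so $I(r)=0$. Hence $p_0\ne r$, and by reversing the sample we may assume $p_0>r$. Then $o_2>0$, and so $p_2$ is a boundary point.

We claim that $I/Y$ is nondecreasing in $p$ for $p>r$. If $r>0$, this holds because $\hat I$ is convex and nonnegative and vanishes at $t(r)$. If $r=0$, then $\hat I$ is convex on a half-line and $\hat I/t=I/X\to0$ as $t\to\infty$. Such a function is nonincreasing in $t$, which again gives the claim.

Thus $\Phi/Y$ is nondecreasing on $[p_0,p_2]$ and positive at $p_0$. Since $Y$ increases, $\Phi(p_2)>\Phi(p_0)$. □

**Lemma 4** *Let $f$ be a real function on the rationals of $(0,1)$ with $f\notin\mathcal C_m$. For all small rational $\varepsilon>0$ there is a sample $U_\varepsilon$ with at most $m$ classes such that*

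1. *its cut points and boundary points do not depend on $\varepsilon$, and class 1 has frequency $1-O(\varepsilon)$ in every bin;*
2. *$I(p_0)>\varepsilon f(p_0)$ at a non-boundary cut point $p_0$;*
3. *$I(p)<\varepsilon f(p)$ at every boundary point $p$.*

**Proof** We first find rationals $a,b\ge0$ and $0\le p_1<p_0<p_2\le1$, with $p_1=0$ exactly when $a=0$ and $p_2=1$ exactly when $b=0$. They will be chosen so that $\ell=aX+bY$ satisfies

$$\ell(p_0)>f(p_0),\qquad \ell(p_j)<f(p_j)\ \text{ for those } j\in\{1,2\} \text{ with } 0<p_j<1. \tag{4}$$

If $f$ has a negative value $f(p_0)$, take $a=b=0$. Assume from now on that $f\ge0$.

If $f/Y$ is smaller at some $p_0$ than at some $p_2>p_0$, take $a=0$ and a rational $b$ strictly between the two values. If $f/X$ is not nondecreasing, use the mirror image of this choice.

In the remaining case $f\in\mathcal C_2$, $m\ge3$, and $f$ is not code-concave. There are then $p_1<p_0<p_2$ in $(0,1)$ such that $\hat f(t(p_0))$ lies strictly below the chord $at+b$ of $\hat f$ between $t(p_1)$ and $t(p_2)$. Here $a\ge0$ because $\hat f$ is nondecreasing, and $b\ge0$ because $\hat f/t$ is nonincreasing. They are not both zero, because $f\ge0$. Multiplying $a$ and $b$ by a factor slightly below one gives (4). A small perturbation then makes both coefficients positive and rational.

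Let $U_\varepsilon$ have the bins $[0,p_1]$, $[p_1,p_0]$, $[p_0,p_2]$, and $[p_2,1]$, with empty ones omitted. The bin $[0,p_1]$ contains a share $\varepsilon a$ of class 2. The bin $[p_2,1]$ contains a share $\varepsilon b$ of class 3, or of class 2 if $a=0$. All other examples have class 1. Three classes are used only in the last case above.

The boundary points are those of $p_1,p_2$ that lie in $(0,1)$. In (2) we have $\mu=0$ and $u,v=1-O(\varepsilon)$, so (3) gives

$$I(p)=\varepsilon\,\ell(p)+O(\varepsilon^2)$$

at every cut point. Now (4) implies the second and third assertions. □

**Theorem 1** *Let $D$ be a denominator and $m\ge2$. The function $IG/D$ is well-behaved in binary splitting with $m$ classes if and only if $f(p)=D(p,1-p)$ belongs to $\mathcal C_m$.*

**Proof** Let $f\in\mathcal C_m$. If the best score is zero, the trivial partition attains it. Otherwise choose $\lambda>0$ below the best score but above all other scores that occur on the sample. Then $I-\lambda f$ is positive exactly at the optimal cut points, and by Lemma 3 one of these is a boundary point.

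If $f\notin\mathcal C_m$, then in the sample of Lemma 4 the cut $p_0$ scores more than $\varepsilon$, while every boundary point scores less. □

The theorem limits how strongly a well-behaved ratio can prefer either even or uneven splits.

**Corollary 1** *Let $IG/D$ be well-behaved in binary splitting, and scale $f(p)=D(p,1-p)$ so that $f(1/2)=\ln2$. Then*

$$\min\{X,Y\}\le f\le\max\{X,Y\}.$$

*If $m\ge3$ and $f(p)=f(1-p)$, then also $f\le(X+Y)/2$. Each of the three bounds is itself a well-behaved binary denominator for the respective number of classes.*

**Proof** The first two bounds follow by comparing $f/X$ and $f/Y$ with their common value 1 at $p=1/2$. For $m\ge3$, the supporting line of $\hat f$ at $t=1$ gives $f\le aX+bY$ with $a+b=1$. Symmetry gives $f\le bX+aY$, and we take the average. Finally, $\max\{X,Y\}\in\mathcal C_2$ by definition, and the other two bounds have the form (1). □

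Compared with an even split, a split that separates a small share $p$ can thus be penalized by a factor of order $\log(1/p)$, and by no more. For instance, $IG\cdot(pq)^\gamma$ is not well-behaved for any $\gamma>0$, even with two classes.

## 5 Multisplits of bounded arity

In multisplitting, what matters is the change in the denominator when one interval is divided. For a size vector $\sigma=(s_1,\dots,s_j)$, $j\ge1$, and an index $i$, we call

$$\Delta(p)=D(s_1,\dots,s_{i-1},\,s_ip,\,s_iq,\,s_{i+1},\dots,s_j)-D(\sigma)$$

an *increment* of $D$.

**Theorem 2** *For a denominator $D$ and samples with at most $m$ classes, $m\ge 2$, the following are equivalent.*

- (a) *Every increment of $D$ belongs to $\mathcal C_m$.*
- (b) *$IG-\lambda D$ is well-behaved for bounded arity, for every $\lambda>0$.*
- (c) *$IG/(c+D)$ is well-behaved for bounded arity, for every $c\ge0$.*

**Proof** (a) ⇒ (b). Among the maximizers of $IG-\lambda D$ of arity at most $k$, take one of least arity and, subject to that, with the fewest non-boundary cuts. Suppose it has a non-boundary cut. Let $U$, of share $s$, be the union of the two intervals adjacent to it.

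Compared with leaving $U$ undivided, a cut at relative position $p$ in $U$ adds $sI(p)-\lambda\Delta(p)$ to the objective. Here $I$ is computed within $U$, and $\Delta$ is an increment of $D$. At the present position this amount is positive, by the minimality of the arity. By Lemma 3 the cut can be moved to a boundary point without loss, which contradicts our choice.

(b) ⇒ (c). We use the standard linearization of a ratio [3]. If the best ratio is zero, the trivial partition is optimal. Otherwise take $\lambda>0$ below the best ratio and above all other ratios of partitions of arity at most $k$. Among these partitions, $IG-\lambda(c+D)$ is positive exactly on the ratio-optimal ones. By (b) it has a maximizer on boundary points.

(c) ⇒ (a). Suppose that the increment $\Delta$ at $\sigma=(s_1,\dots,s_j)$ and $i$ is not in $\mathcal C_m$. If $j=1$, Theorem 1 shows that (c) fails for $c=0$. So let $j\ge2$.

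Form a sample from $j$ intervals of shares $s_1,\dots,s_j$. The $i$th interval is a copy of the sample $U_\varepsilon$ that Lemma 4 gives for $f=\Delta$. Each other interval is one pure bin, and their classes are $2,1,2,\dots$ going outward from $U_\varepsilon$ in either direction. Let $\pi$ be the partition into these $j$ intervals. As $\varepsilon\to0$, we have $ACE(\pi)\to0$, and $IG(\pi)$ has a positive limit.

Put $\lambda=s_i\varepsilon$, and define $c$ by $IG(\pi)=\lambda(c+D(\sigma))$. For small $\varepsilon$ we have $c>0$. Consider $G=IG-\lambda(c+D)$, which vanishes on $\pi$, on the other partitions of arity at most $j+1$.

If a partition omits a cut of $\pi$, one of its intervals contains two adjacent bins of fixed shares that are dominated by different classes. Its average class entropy is then bounded below by a positive constant. Only finitely many size vectors occur, and they do not depend on $\varepsilon$. Hence $G<0$ on all such partitions when $\varepsilon$ is small.

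Every remaining partition adds to $\pi$ one cut $p$ inside $U_\varepsilon$, and has $G=s_i(I(p)-\varepsilon\Delta(p))$. This is negative at the boundary points and positive at $p_0$. So all partitions on boundary points have ratio at most $\lambda$, while another partition has a larger ratio. □

## 6 Examples of well-behaved denominators

The increments of $\kappa$ are $s_ih(p)$, which are concave. Taking $c=0$, $c=1$, and $c=H(S)$ in Theorem 2 therefore covers gain ratio, the ratio of [9], and normalized distance.

More generally, for $0\le\gamma\le1$ the denominator $\kappa^\gamma$ has nonnegative concave increments. For $\gamma>1$ we have $h^\gamma/Y\to0$ as $p\to0$, and for $\gamma<0$ we have $h^\gamma/X\to\infty$. Both contradict Corollary 1. So $IG/\kappa^\gamma$ is well-behaved, in binary splitting or for bounded arity, exactly when $0\le\gamma\le1$. Information gain and gain ratio are the two ends of this range.

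The preference for even partitions contemplated in [4] can be realized by

$$D=\sum_i\ln(1/s_i).$$

For each arity this denominator is smallest on intervals of equal size. Its increments $X+Y+\ln(1/s_i)$ lie in $\mathcal C_3$, so it is well-behaved for bounded arity with any number of classes. Penalties of this form also appear in change-point detection [13].

The different notions of well-behavedness are separated by the Rényi entropies [12] of the size vector,

$$R_\alpha=\frac1{1-\alpha}\ln\sum_i s_i^\alpha,\qquad R_1=\kappa,\qquad R_\infty=-\ln\max_i s_i .$$

Order 1 gives gain ratio. Order 0 gives $R_0=\ln k$, and thus the function $BG_{\log}$ of [4]. On binary splits, $R_\infty=\min\{X,Y\}$ and $R_{-1}=(X+Y)/2$ are two of the extremes in Corollary 1.

**Theorem 3** *Let $-\infty<\alpha\le\infty$. The function $IG/R_\alpha$ is well-behaved*

- (a) *in binary splitting with two classes, for every $\alpha$;*
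- (b) *in binary splitting with $m\ge3$ classes, if and only if $\alpha\ge-1$;*
- (c) *for bounded arity with $m\ge2$ classes, if and only if $\alpha\ge0$.*

**Proof** *Nonnegative orders.* We show that all increments lie in $\mathcal C_3$. The case $\alpha=1$ was seen above. For other finite $\alpha$ an increment has the form

$$\Delta=\frac1{1-\alpha}\ln\frac{W}{K+1},\qquad W=K+p^\alpha+q^\alpha,\quad K\ge0 .$$

For $0\le\alpha<1$ it is nonnegative and concave.

Let $\alpha>1$ and $p\le1/2$, and put $z=p/q\le1$. Differentiating with respect to $Y$ gives

$$W_Y=-\alpha q^\alpha(1-z^{\alpha-1}),\qquad W_{YY}=\alpha q^\alpha\big(\alpha-z^{\alpha-1}+(\alpha-1)z^{\alpha-2}\big).$$

Since $W\ge q^\alpha$ and $\alpha-z^{\alpha-1}\ge\alpha(1-z^{\alpha-1})^2$, we have $WW_{YY}\ge W_Y^2$. Thus $\Delta=\psi(Y)$, where $\psi$ is concave and nondecreasing on $[0,\ln2]$ and $\psi(0)=0$.

Extend $\psi$ as a constant beyond $\ln2$. It is then an infimum of affine functions with nonnegative coefficients. By symmetry, $\Delta=\min\{\psi(X),\psi(Y)\}$ on all of $(0,1)$, so $\Delta\in\mathcal C_3$. The case $\alpha=\infty$ follows by taking limits. Theorem 2 now proves all assertions for $\alpha\ge0$.

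*Negative orders, binary splits.* Let $\alpha=-\beta<0$. On binary splits,

$$(1+\beta)R_\alpha=\beta X+\ln\big(1+e^{\beta(Y-X)}\big)=\beta(X+Y)+\ln(p^\beta+q^\beta).$$

The first expression shows that $R_\alpha/X$ increases with $p$. By symmetry $R_\alpha\in\mathcal C_2$, which proves (a).

For $\beta\le1$ the function $\ln(p^\beta+q^\beta)$ is nonnegative and concave, so the second expression shows that $R_\alpha\in\mathcal C_3$. For $\beta>1$ we have $R_\alpha/(X+Y)\to\beta/(1+\beta)>1/2$ as $p\to0$, contrary to Corollary 1. This proves (b).

*Negative orders, arity at most three.* Let $w(p)=p^{-\beta}+q^{-\beta}-1$. As $w/X\to\infty$ for $p\to0$, we can fix a rational $p_1<1/2$ and a number $\theta$ with

$$\frac{w(1/2)}{X(1/2)}<\theta<\frac{w(p_1)}{X(p_1)} .$$

The sample begins with a bin of class 2 and share $\varepsilon$. The rest, $U$, consists of three bins with borders at the relative positions $p_1$ and $1/2$. The first of these bins contains examples of class 2 that make up a rational fraction $\delta\sim\theta\varepsilon^{1+\beta}/\beta$ of $U$. All other examples have class 1. There are two boundary points: $T_1$ at the left end of $U$, and $T_2$ at position $p_1$ in $U$.

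Let $\varepsilon\to0$. The split at $T_1$ has gain asymptotic to $\varepsilon\ln(1/\varepsilon)$ and denominator asymptotic to $\frac{\beta}{1+\beta}\ln(1/\varepsilon)$. Its score is therefore $\lambda\sim\varepsilon(1+\beta)/\beta$.

By (2) and (3), the split at $T_2$ has gain asymptotic to $\varepsilon X(p_1)$. Its denominator tends to $R_\alpha(p_1,1-p_1)>\frac\beta{1+\beta}X(p_1)$. So its score is eventually below $\lambda$.

Finally, add to $T_1$ a cut at position $p\in\{p_1,1/2\}$ in $U$. The gain grows by $(1+o(1))\delta X(p)$, and the denominator by $(1+o(1))\varepsilon^\beta w(p)/(1+\beta)$. Hence $IG-\lambda R_\alpha$ changes from zero to

$$\frac{\varepsilon^{1+\beta}}{\beta}\big(\theta X(p)-w(p)+o(1)\big).$$

This is negative for $p=p_1$ and positive for $p=1/2$. So no partition on boundary points scores more than $\lambda$, but a three-way partition with a non-boundary cut does. This proves (c). □

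A *segment border* is a cut point between two bins with different class distributions. For the commonly used evaluation functions these cut points suffice [6, 7]. They also suffice in binary splitting for $IG/D$ whenever $D$ is concave, because the ratio is then quasi-convex in the class counts of the left interval. The following example shows that Theorem 1 cannot be reached by such an argument.

**Theorem 4** *There is a symmetric denominator $D$ such that $IG/D$ is well-behaved in binary splitting with any number of classes, and yet on some two-class sample its unique best binary cut is not a segment border.*

**Proof** For a large integer $N$ let $\eta=N^{-3}$ and $D(p,q)=\min\{Y+\eta X,\ X+\eta Y\}$. This has the form (1).

Put $p_j=jN^{-2}$ for $j=1,2,3$, and let $E_j$ be the value of $\sqrt{pqD}$ at $p_j$. At these points $pqD=p^2(1+\eta X/p+O(p))$, so

$$E_j=p_j+\tfrac12\eta X(p_j)+O(N^{-4}\ln^2N).$$

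Consequently $E_1+E_3-2E_2=\tfrac12\eta\ln\tfrac43+o(\eta)$, which is positive for large $N$. Fix such an $N$. We can then choose positive rationals $z_1<E_1$ and $z_3<E_3$ with $z_2:=(z_1+z_3)/2>E_2$.

Take four bins with borders $p_1,p_2,p_3$. Let half of the sample have class 1, and let the examples of class 1 to the left of $p_j$ have share $p_j/2+\varepsilon z_j$. The two middle bins then have the same class distribution. Since $h(\frac12+x)=\ln2-2x^2+O(x^4)$, the cut $p_j$ has score

$$2\varepsilon^2(z_j/E_j)^2+O(\varepsilon^4).$$

For small $\varepsilon$ the unique best cut is $p_2$. □

## 7 Only constant denominators behave well at a fixed arity

We now require exactly $k\ge3$ intervals. On a sample with at least $k-1$ boundary points and a positive best score, the *loss* of $IG/D$ is its maximum over all $k$-partitions divided by its maximum over the $k$-partitions on boundary points. Let $\rho_k(D)$ be the supremum of the loss over samples with at most $m$ classes. Let

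$$\omega_k(D)=\sup D\,/\inf D\ \in[1,\infty],$$

where both extrema range over the size vectors of arity $k$.

**Theorem 5** *For every denominator $D$, every $k\ge3$, and every $m\ge2$,*

$$\sqrt{\omega_k(D)}\ \le\ \rho_k(D)\ \le\ \omega_k(D).$$

*In particular, $IG/D$ is well-behaved at arity $k$ if and only if $D$ is constant on the size vectors of arity $k$.*

**Proof** Information gain is well-behaved for bounded arity, as seen in Section 6. Adding further boundary points as cuts does not decrease it. So some $k$-partition on boundary points maximizes $IG$, which gives the upper bound.

For the lower bound, represent a size vector by its set of $k-1$ cut positions in $(0,1)$. Write $x\to y$ if $x$ and $y$ have a common point, and no two adjacent intervals of $x$ both contain a point of $y$ in their interior. We claim that

$$x\to y\quad\Longrightarrow\quad D(x)\le\rho_k(D)\,D(y). \tag{5}$$

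Let $\tau$ be a common point. Assign class 1 to the intervals of $x$ left of $\tau$, and class 2 to those right of $\tau$. An interval with points of $y$ in its interior is made pure, and is divided into bins at those points. Every other interval is made a single bin, containing a share $\varepsilon$ of the opposite class.

Every point of $x$ is adjacent to a mixed bin, so the boundary points are exactly the points of $x$. Hence $x$ is the only $k$-partition on boundary points. Both $x$ and $y$ cut at $\tau$, so both gains tend to $h(\tau)>0$ as $\varepsilon\to0$. This proves (5).

It remains to find, for arbitrary $x$ and $y$, a set $z$ with $x\to z\to y$.

If $x$ and $y$ share a point $\tau$, let $z$ consist of $\tau$ and $k-2$ rational points to its right, all before the next point of $x\cup y\cup\{1\}$. If $x$ and $y$ are disjoint, choose $\tau\in x$ and $\tau'\in y$ that are neighbors in the ordered set $x\cup y$. Let $z$ consist of $\tau$, $\tau'$, and $k-3$ rational points between them.

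In both cases $z$ shares a point with $x$ and a point with $y$. The points of $z\setminus x$ lie in a single interval of $x$, so $x\to z$. The points of $y\setminus z$ lie in the first and last intervals of $z$. These are not adjacent, because $k\ge3$, so $z\to y$. Applying (5) twice gives $D(x)\le\rho_k(D)^2D(y)$. □

Thus a denominator that is well-behaved at every arity $k\ge3$ can, on those arities, depend on nothing but $k$. This settles the question of [4] for size-dependent denominators. Among the Rényi entropies only $R_0$ qualifies.

For gain ratio $\omega_k=\infty$, and we can give the exact order of the loss.

**Theorem 6** *For every fixed $k\ge3$ and $m\ge 2$, the largest loss of gain ratio on samples of $n$ examples is $\Theta(n/\log n)$. There are two-class samples on which the best $k$-partition has gain ratio $1-o(1)$, while the best one on boundary points has gain ratio $O(\log n/n)$.*

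**Proof** Every $k$-partition has $(\ln n)/n\le\kappa\le\ln k$. The upper bound argument of Theorem 5 therefore bounds the loss by $n\ln k/\ln n$.

Let $r=k-1\ge2$. Begin the sample with $r$ bins that each hold one example of class 2. Divide the remaining examples as evenly as possible into $r$ further bins, each with one example of class 2 and the rest of class 1.

There are exactly $r$ boundary points. The partition they define has $\kappa\to\ln r>0$ and $IG\le H(S)\sim2r(\ln n)/n$. On the other hand, cutting after each of the first $r$ examples gives $ACE\sim r(\ln n)/n$. For that partition both $IG$ and $\kappa$ are asymptotic to $r(\ln n)/n$. □

## 8 Conclusion and future work

The well-behavedness of gain ratio in binary splitting is one instance of an exact condition on the denominator. With three or more classes the condition is concavity in the code lengths, and with two classes it is monotonicity relative to them. It admits denominators that are not concave, including some that favor even splits, but it limits that preference to a logarithmic factor. The failure of gain ratio at arity three, in turn, is shared by every non-constant function of the interval sizes.

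Three questions remain open. Theorem 2 characterizes the whole family $IG/(c+D)$. For the single ratio $IG/D$ under bounded arity we have shown its condition to be sufficient, and have determined the exact range only for the families $\kappa^\gamma$ and $R_\alpha$. Secondly, our counterexamples use bins that contain several classes, so more denominators may be well-behaved if all attribute values are required to be distinct. Finally, Lemma 2 is specific to entropy, and the corresponding characterization for the gini index remains to be found.
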